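# The Complexity of Wasserstein Distributionally Robust Bellman Updates for Every Order and Ground Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein ambiguity set has two exponents: the order $k$ of the distance and the exponent $q$ of its $L_q$ ground norm. The known quasi-linear time Bellman updates for Wasserstein distributionally robust Markov decision processes (MDPs) take $k=q$. This paper asks whether fast updates require that choice, and it treats every pair $(k,q)\in[1,\infty]^2$. Let there be $N$ sampled kernels, $A$ actions and $S$ states. If $1<k,q<\infty$, a deterministic reweighting algorithm computes the update to accuracy $\epsilon$ in time $\mathcal O(NAS\log^4(NAS/\epsilon))$. If $k>q$, the update reduces to generalized flow and takes time $\tilde{\mathcal O}(NAS+(N+A)^{1.5})$. The remaining off-diagonal pairs, $k=1<q$ and $k<q=\infty$, include the 1-Wasserstein distance with Euclidean ground norm. For these we give an $\tilde{\mathcal O}(NAS+(N+A)^{2.38})$ algorithm. We also prove that their updates are as hard as computing the value of an arbitrary dense zero-sum game to high accuracy, even with logarithmically many states.

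## 1 Introduction

Markov decision processes are a standard model of sequential decision making, but their optimal policies can be fragile when the transition kernel is estimated from data. Robust MDPs guard against the worst kernel in a prescribed set (Iyengar, 2005; Nilim and El Ghaoui, 2005). Distributionally robust MDPs guard against the worst distribution of kernels (Xu and Mannor, 2010). When sampled kernels are available, a natural family of distributions is a Wasserstein ball around their empirical distribution (Yang, 2017).

The cost of solving these models is driven by the Bellman update. Yu et al. (2023) compute it in time quasi-linear in the input size $NAS$ for $q\in\{1,2,\infty\}$, where the same $q$ is both the order of the Wasserstein distance and the exponent of the ground norm. The transport budget is then a sum over samples and actions, and their decomposition rests on this fact.

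The two exponents, however, express different modeling decisions. The ground norm measures the distance between two kernels. The order determines how far the adversary can move a few samples by leaving the others in place. When the exponents differ, each sample couples all the actions and the decomposition is lost. We therefore ask: *for which orders and ground norms does a quasi-linear Bellman update exist?*

Table 1 gives our answer. All its running times are polylogarithmic in the inverse accuracy.

**Table 1:** Time for one Bellman update at one state.

| Order $k$, ground norm $L_q$ | Time | Source |
|---|---|---|
| $k=q\in\{1,2,\infty\}$ | $\tilde{\mathcal O}(NAS)$ | Yu et al. (2023) |
| $1<k,q<\infty$ | $\tilde{\mathcal O}(NAS)$ | Corollary 4.3.1 |
| $q=1<k$ or $q<k=\infty$ | $\tilde{\mathcal O}(NAS+(N+A)^{1.5})$ | Theorem 5.2 |
| $k=1<q$ or $k<q=\infty$ | $\tilde{\mathcal O}(NAS+(N+A)^{2.38})$, and as hard as dense matrix games | Theorems 5.3 and 6.2 |

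For $N=A$, the first three rows are quasi-linear. No pair in the last row is quasi-linear for all $S$, unless dense matrix games can be solved to high accuracy in quasi-linear time. Among the nine usual choices $k,q\in\{1,2,\infty\}$, the dividing line is exactly $k\ge q$. This obstruction concerns small state spaces: if $N$, $A$ and $S$ are comparable, every row is quasi-linear.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 develops the reweighting algorithm, and Section 5 handles the cases in which an exponent equals $1$ or $\infty$. Section 6 presents the hardness result. The proofs are in Appendix A.

**Notations** We write $[N]=\{1,\dots,N\}$, $\Delta_S$ for the probability simplex, $\boldsymbol e$ for the all-ones vector, and $[x]_+=\max\{x,0\}$. The conjugate exponent of $q$ is $q'$. For $\boldsymbol u\in\mathbb R^N_+$, the power mean is $M_k(\boldsymbol u)=(\frac1N\sum_iu_i^k)^{1/k}$, with $M_\infty(\boldsymbol u)=\max_iu_i$. Powers of vectors and inequalities between them are componentwise.

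For an accuracy $\epsilon\in(0,1/2]$, put $L=\log(2NAS/\epsilon)$. The symbol $\tilde{\mathcal O}$ hides powers of $L$. A quantity is *polynomially bounded* if it is at most $\exp(\mathcal O(L))$. *High accuracy* means an additive error $\exp(-cL)$ for any prescribed constant $c$. All constants may depend on the fixed pair $(k,q)$. Arithmetic, comparisons, rounding and fixed real powers have unit cost.

## 2 Related Work

Wiesemann et al. (2013) compute $s$-rectangular robust Bellman updates by conic optimization. Faster methods are given by Ho et al. (2018) and Behzadian et al. (2021). Ho et al. (2026) treat general budgets that are additive across actions, and they note that non-additive sets lie outside their framework. Yu et al. (2023) use an additive budget to decompose Wasserstein updates across both actions and samples. We adopt their outer bisection, and our inner subproblem is a weighted version of theirs.

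Grand-Clément and Kroer (2021) do allow the order to differ from the ground norm. Their first-order method covers $(k,q)=(\infty,1)$, $(\infty,2)$ and $(1,\infty)$, and it solves the MDP in $\tilde{\mathcal O}(NA^{2.5}S^{3.5}\epsilon^{-1.5})$ operations. For accurate updates, they quote $\tilde{\mathcal O}((NAS)^{3.5})$ operations for interior point methods. A cutting plane method over the policy is another generic option, but it makes about $A$ passes over the data. We are not aware of an earlier quasi-linear high-accuracy update, or of a hardness result, for any $k\ne q$.

Several of our tools have precedents. Algorithm 1 is a relative of iteratively reweighted least squares. For general $L_p$ regression, the guarantees for such methods have iteration counts that grow polynomially with the dimension (Bubeck et al., 2018; Adil et al., 2019). Contraction in the logarithms of the weights is used by Cohen and Peng (2015) for Lewis weights and by Chizat et al. (2018) for unbalanced transport. When contraction fails, we maintain a one-sided bound that turns local progress into global convergence. This idea follows Fazel et al. (2022); see also Gribling et al. (2026) and Padmanabhan (2026). What makes both arguments available here is a monotonicity property of the Bellman subproblem (Proposition 4.2).

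Section 5 uses the concave generalized flow model studied by Végh (2014) and refines piecewise-linear models in the spirit of Hochbaum and Shanthikumar (1990). It calls the solvers of Jiang et al. (2025) and Cohen et al. (2021) as black boxes.

## 3 Preliminaries

Consider an MDP with $S$ states, $A$ actions, reward vectors $\boldsymbol r_{sa}\in\mathbb R^S$ and discount factor $\lambda\in(0,1)$. At a state $s$ we are given samples $\hat{\boldsymbol p}^1,\dots,\hat{\boldsymbol p}^N\in(\Delta_S)^A$. The ambiguity set is the ball of radius $\theta$ around their empirical distribution, in the Wasserstein distance of order $k$ with ground norm $L_q$.

For a tuple $\boldsymbol P=(\boldsymbol p^1,\dots,\boldsymbol p^N)$ of kernels in $(\Delta_S)^A$, let $d_i(\boldsymbol P)=\|\boldsymbol p^i-\hat{\boldsymbol p}^i\|_q$. These distances are at most $D=2A$. The expected kernels of the distributions in the ball are the averages $\frac1N\sum_i\boldsymbol p^i$ with $M_k(\boldsymbol d(\boldsymbol P))\le\theta$ (Grand-Clément and Kroer, 2021).

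Given a value vector $\boldsymbol v$, put $\boldsymbol b_a=\boldsymbol r_{sa}+\lambda\boldsymbol v$ and $\beta_a(\boldsymbol P)=\frac1N\sum_i\boldsymbol b_a^\top\boldsymbol p^i_a$. We rescale so that $\boldsymbol b_a\in[0,1]^S$ for all $a$. The Bellman update $[\mathfrak T(\boldsymbol v)]_s$ is

$$
\gamma^\star(\theta)=\max_{\boldsymbol\pi\in\Delta_A}\ \min_{M_k(\boldsymbol d(\boldsymbol P))\le\theta}\ \sum_a\pi_a\beta_a(\boldsymbol P)
=\min_{M_k(\boldsymbol d(\boldsymbol P))\le\theta}\ \max_a\beta_a(\boldsymbol P),\tag{1}
$$

where the second equality is the minimax theorem. Our task is to compute this number within $\epsilon$.

Let $\underline\gamma=\max_a\min_jb_{aj}$. For a level $\gamma\ge\underline\gamma$, the smallest radius at which the adversary reaches that level is

$$
R(\gamma)=\min_{\boldsymbol P\in\mathcal F_\gamma}M_k(\boldsymbol d(\boldsymbol P)),\qquad\mathcal F_\gamma=\{\boldsymbol P:\beta_a(\boldsymbol P)\le\gamma\ \ \forall a\}.\tag{2}
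$$

**Proposition 3.1.** *The function $\gamma^\star$ is nonincreasing and $S$-Lipschitz. It can be computed within $2\epsilon$ from $\mathcal O(\log\epsilon^{-1})$ evaluations of $R$, each with error at most $\epsilon/S$ and at a level $\gamma\ge\underline\gamma+\epsilon$.*

We also use the gain from moving a single row,

$$
f_{ia}(t)=\max\{\boldsymbol b_a^\top(\hat{\boldsymbol p}^i_a-\boldsymbol p):\boldsymbol p\in\Delta_S,\ \|\boldsymbol p-\hat{\boldsymbol p}^i_a\|_q\le t\},\qquad t\ge0.\tag{3}
$$

This function is concave and nondecreasing, and $0\le f_{ia}(t)\le St$.

## 4 The Reweighting Algorithm for Distributionally Robust Bellman Update

Throughout this section, $1<k,q<\infty$ and $\gamma\ge\underline\gamma+\epsilon$. We solve (2) through a short sequence of problems with additive budgets.

### 4.1 The weighted subproblem

For weights $\boldsymbol w>\boldsymbol 0$, consider

$$
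\min_{\boldsymbol P\in\mathcal F_\gamma}\ \sum_iw_i\,d_i(\boldsymbol P)^q
=\min_{\boldsymbol P\in\mathcal F_\gamma}\ \sum_a\sum_iw_i\|\boldsymbol p^i_a-\hat{\boldsymbol p}^i_a\|_q^q.\tag{4}
$$

By strict convexity, (4) has a unique minimizer. We denote its vector of distances by $\boldsymbol d^{\boldsymbol w}$. Problem (4) separates across actions, so nested bisection applies.

**Proposition 4.1.** *If $\max_iw_i/\min_iw_i$ is polynomially bounded, then $\boldsymbol d^{\boldsymbol w}$ can be computed to high accuracy in time $\mathcal O(NASL^2)$.*

Raising one weight can decrease one distance and increase others. The marginal costs

$$
g_i(\boldsymbol w)=w_i\,(d_i^{\boldsymbol w})^{q-1},\tag{5}
$$

however, all move in the same direction.

**Proposition 4.2.** *We have $\boldsymbol g(c\boldsymbol w)=c\,\boldsymbol g(\boldsymbol w)$ for $c>0$. Moreover, $\boldsymbol w\le\bar{\boldsymbol w}$ implies $\boldsymbol g(\boldsymbol w)\le\boldsymbol g(\bar{\boldsymbol w})$.*

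### 4.2 Reweighting scheme for $1<k,q<\infty$

Algorithm 1 maintains a guess $u_i$ of the distance traveled by sample $i$ and gives that sample the weight $u_i^{k-q}$.

> **Algorithm 1:** Reweighting method to compute $R(\gamma)$
>
> **Input:** Tolerances $0<\delta\le\mu\le1/2$ and a number of rounds $T$.
>
> **Initialization:** Set $\boldsymbol u=D\boldsymbol e$ and $\eta=(q-1)/(k-1)$.
>
> **Repeat** $T$ times:
> 1. Set $\boldsymbol w=\boldsymbol u^{k-q}$. Compute $\tilde{\boldsymbol d}$ with $d_i^{\boldsymbol w}\le\tilde d_i\le\min\{d_i^{\boldsymbol w}+\delta,D\}$ for all $i$.
> 2. If $k\ge q$, set $u_i\leftarrow\max\{\tilde d_i^{\,\eta}u_i^{1-\eta},\ \mu\}$ for all $i$.
> 3. If $k<q$, set $u_i\leftarrow\max\{\tilde d_i,\ u_i/2\}$ for all $i$.
>
> **Result:** $M_k(\boldsymbol u)$ if $k\ge q$, and $M_k(\tilde{\boldsymbol d})$ if $k<q$.

**Theorem 4.3.** *There are $T=\mathcal O(\log(A/\mu))$ and $\delta=(\mu/A)^{\mathcal O(1)}$ for which Algorithm 1 returns $R(\gamma)$ within $2\mu$.*

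For $k\ge q$, Proposition 4.2 makes the iteration a contraction. For $k<q$, the safeguard $u_i/2$ limits how quickly a weight can grow. Proposition 4.2 then keeps every ratio $d_i^{\boldsymbol w}/u_i$ below $2^{(q-k)/(k-1)}$, which gives a convergence rate independent of $N$, $A$ and $S$. This bound diverges as $k\to1$ or $q\to\infty$. Those two limits are the hard cases of Section 6.

**Corollary 4.3.1.** *For $1<k,q<\infty$, the Bellman update (1) can be computed deterministically within $\epsilon$ in time $\mathcal O(NASL^4)$.*

## 5 Efficient Algorithms for Boundary Cases

When an exponent equals $1$ or $\infty$, we replace each one-dimensional function by its values on a geometric grid around the current iterate.

Let $I$ be an interval with endpoints in the lattice $\zeta\mathbb Z$, and let $z^0\in I\cap\zeta\mathbb Z$. Let $\mathcal G(z^0)$ consist of $z^0$ and those points $z^0\pm2^l\zeta$ and $z^0\pm3\cdot2^l\zeta$, $l=0,1,\dots$, that lie in $I$. This grid has $\mathcal O(\log(2+|I|/\zeta))$ points.

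**Proposition 5.1.** *For every $z\in I\cap\zeta\mathbb Z$, there is a random variable $Y$ on $\mathcal G(z^0)$ such that*

$$
\mathbb E f(Y)\ge\tfrac13f(z^0)+\tfrac23f(z)\quad\text{for every concave }f:I\to\mathbb R.
$$

*In particular, $\mathbb EY=\frac13z^0+\frac23z$.*

### 5.1 Order at least the norm exponent

If $k\ge q$, the transport budget behaves like a flow. It passes from a root to the samples and then to the actions, with a concave gain on each arc.

**Theorem 5.2.** *Suppose $q\le k\le\infty$ and $q<\infty$. The Bellman update (1) can be computed within $\epsilon$, with high probability, in time $\tilde{\mathcal O}(NAS+(N+A)^{1.5})$.*

The bound is quasi-linear whenever $N\le(AS)^2$ and $A\le(NS)^2$.

### 5.2 Order below the norm exponent

In the remaining cases, (2) is a saddle point problem with one variable per sample and one per action. Restricting both players to grids gives a linear program whose size depends on $S$ only logarithmically.

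**Theorem 5.3.** *Suppose $k=1<q$ or $k<q=\infty$. The Bellman update (1) can be computed within $\epsilon$ in time $\tilde{\mathcal O}(NAS)$, plus the time to solve $\mathcal O(L^2)$ linear programs with $\mathcal O((N+A)L)$ variables and constraints to high accuracy. In particular, expected time $\tilde{\mathcal O}(NAS+(N+A)^{2.38})$ suffices.*

## 6 Hardness Results

We now show that the pairs in Theorem 5.3 encode arbitrary matrix games. All samples share one reward vector per action, so a general matrix cannot simply be written into the rewards. Instead, we write its binary digits into the supports of the samples.

For a positive matrix $\boldsymbol W\in\mathbb R^{N\times A}$ and $q>1$, define

$$
V(\boldsymbol W)=\min_{\boldsymbol\pi\in\Delta_A}M_{k'}\big((\boldsymbol W\boldsymbol\pi^{q'})^{1/q'}\big).\tag{6}
$$

**Proposition 6.1.** *Let $q\in(1,\infty]$ and $c=\min\{1,2^q-2\}$. Suppose each entry of $\boldsymbol X\in[0,1)^{N\times A}$ has $B$ binary digits. Then there is an instance with $S=6B$, $\theta=1/(2BN)$ and rewards of magnitude $\mathcal O(1)$ whose Bellman update, before rescaling, equals*

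$$
-\theta\,V(4B\boldsymbol e\boldsymbol e^\top+c\boldsymbol X).
$$

*The instance can be constructed in time $\tilde{\mathcal O}(NAB)$, with its rewards computed to high accuracy.*

**Theorem 6.2.** *Suppose $k=1<q$ or $k<q=\infty$, and let $\delta\in(0,1/2]$. The value of any zero-sum game $\boldsymbol G\in[-1,1]^{n\times n}$ can be computed within $\delta$ using $n^2\operatorname{polylog}(n/\delta)$ operations and $\mathcal O(\log\delta^{-1})$ Bellman updates. Each update has*

$$
N=A=2n,\qquad S=\mathcal O(\log\delta^{-1}),\qquad\epsilon=(\delta/n)^{\mathcal O(1)}.
$$

Zero-sum games capture general linear programming (see von Stengel, 2024), and we know of no algorithm that computes their value in time $n^2\operatorname{polylog}(n/\delta)$. Combining the results gives the following dichotomy.

**Corollary 6.2.1.** *Assume that no such algorithm exists, even a randomized one. Then, on instances with $N=A$, the Bellman update can be computed in randomized time $\tilde{\mathcal O}(NAS)$ if and only if $k\ge q$ or $1<k<q<\infty$.*

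The hardness also applies to methods that avoid Bellman updates. If every state is given the samples and rewards of Proposition 6.1, the optimal value function is $\gamma^\star(\theta)\boldsymbol e/(1-\lambda)$. Computing it is therefore at least as hard, for any fixed discount factor.

## 7 Conclusion

Matching the Wasserstein order to the ground norm is not necessary for fast Bellman updates. Reweighting handles all exponents strictly between $1$ and $\infty$, and generalized flow handles all orders above the norm exponent. The remaining off-diagonal pairs contain dense zero-sum games.

The lower bound is a reduction and is not unconditional. Our algorithms compute the value of the update, and we have not tested them numerically. Their constants deteriorate near the boundary of the exponent square, and the sharp rate of this deterioration is a natural subject for further study.

## A Appendix: Proofs

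### A.1 Proofs of results in Sections 3 and 4

**Proof of Proposition 3.1.** Write $\hat{\boldsymbol P}$ for the tuple of samples. Since $\boldsymbol b_a\in[0,1]^S$,

$$
|\beta_a(\boldsymbol P)-\beta_a(\hat{\boldsymbol P})|\le S\,M_1(\boldsymbol d(\boldsymbol P))\le S\,M_k(\boldsymbol d(\boldsymbol P)).
$$

Hence $\gamma^\star(\theta)\ge\gamma^\star(0)-S\theta$. By (1), $\gamma^\star$ is convex and nonincreasing, so it is $S$-Lipschitz.

The interval $[\underline\gamma,\gamma^\star(0)]$ contains $\gamma^\star(\theta)$. Bisect it while its length exceeds $2\epsilon$. Each tested midpoint satisfies $\underline\gamma+\epsilon\le\gamma<\gamma^\star(0)$.

If the estimate of $R(\gamma)$ is at most $\theta$, then $\gamma^\star(\theta+\epsilon/S)\le\gamma$, so $\gamma^\star(\theta)\le\gamma+\epsilon$, and we keep the lower half. Otherwise $\gamma^\star([\theta-\epsilon/S]_+)>\gamma$, so $\gamma^\star(\theta)\ge\gamma-\epsilon$, and we keep the upper half. The final midpoint is within $2\epsilon$ of $\gamma^\star(\theta)$. □

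**Proof of Proposition 4.1.** Scale the weights into $[1,K]$, with $K$ polynomially bounded. Fix an action and omit its index. Put $\psi(z)=\operatorname{sign}(z)|z|^{q-1}$ and $\bar\alpha=2K/\epsilon$. For $\alpha\in[0,\bar\alpha]$, let

$$
\boldsymbol p^i(\alpha)=\arg\min_{\boldsymbol p\in\Delta_S}\ \frac{w_i}{q}\|\boldsymbol p-\hat{\boldsymbol p}^i\|_q^q+\alpha\,\boldsymbol b^\top\boldsymbol p.\tag{7}
$$

The optimality conditions give

$$
p^i_j(\alpha)=\big[\hat p^i_j+\psi^{-1}(\tau-\alpha b_j/w_i)\big]_+,
$$

where $\tau$ makes the entries sum to one. The sum is at most one at $\tau=0$ and at least one at $\tau=\alpha$. On $[-\bar\alpha,\bar\alpha]$, the function $\psi^{-1}$ is Hölder continuous with a fixed exponent and a polynomially bounded constant. Bisection on $\tau$ therefore solves (7) to high accuracy in time $\mathcal O(SL)$.

Let $\beta(\alpha)=\frac1N\sum_i\boldsymbol b^\top\boldsymbol p^i(\alpha)$, which is continuous. If $\beta(0)\le\gamma$, the samples themselves are optimal. Otherwise, compare (7) with a vertex that minimizes $\boldsymbol b$. Since $\|\boldsymbol p-\hat{\boldsymbol p}^i\|_q^q\le2$ on the simplex,

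$$
\beta(\bar\alpha)\le\min_jb_j+2K/\bar\alpha\le\gamma.
$$

Thus $\beta(\alpha^\star)=\gamma$ for some $\alpha^\star\in[0,\bar\alpha]$. For any such root, the rows $\boldsymbol p^i(\alpha^\star)$ solve this action's part of (4).

Bisect on $\alpha$, evaluating $\beta$ within $\xi$. Stop when the estimate is within $\xi$ of $\gamma$ or the interval is shorter than $\xi$. All earlier sign decisions are correct, so the last point $\alpha$ and some root $\alpha^\star$ satisfy $|\alpha-\alpha^\star|\,|\beta(\alpha)-\gamma|\le2\bar\alpha\xi$.

Write $z_{ij}=p^i_j(\alpha)-\hat p^i_j$, and define $z^\star_{ij}$ likewise at $\alpha^\star$. Adding the variational inequalities of (7) at $\alpha$ and $\alpha^\star$ gives

$$
\sum_{i,j}w_i\big(\psi(z_{ij})-\psi(z^\star_{ij})\big)(z_{ij}-z^\star_{ij})\le N(\alpha-\alpha^\star)(\gamma-\beta(\alpha))\le2N\bar\alpha\xi.
$$

On $[-1,1]$ we have $(\psi(z)-\psi(y))(z-y)\ge c_q|z-y|^{\max\{2,q\}}$, with $c_q=q-1$ for $q\le2$ and $c_q=2^{2-q}$ for $q\ge2$. A choice $\xi=\exp(-\mathcal O(L))$ therefore gives the minimizer to high accuracy. The cost is $\mathcal O(NSL^2)$ per action. □

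**Proof of Proposition 4.2.** Scaling $\boldsymbol w$ does not change the minimizer of (4), which proves homogeneity.

For monotonicity, fix an action $a$, write $f_i=f_{ia}$, and let $t_i=\|\boldsymbol p^i_a-\hat{\boldsymbol p}^i_a\|_q$ at the minimizer. By (3), $\boldsymbol t$ is the unique solution of

$$
\min\Big\{\tfrac1q\sum_iw_it_i^q:\ \boldsymbol t\ge\boldsymbol 0,\ \sum_if_i(t_i)\ge N(\beta_a(\hat{\boldsymbol P})-\gamma)\Big\}.
$$

Slater's condition holds because $\gamma>\underline\gamma$. There is thus a multiplier $\alpha\ge0$ with

$$
\alpha f_i'(t_i+)\le w_it_i^{q-1}\le\alpha f_i'(t_i-)\qquad\forall i,
$$

where the second inequality applies only when $t_i>0$. Let $\bar{\boldsymbol t}$ and $\bar\alpha$ correspond to $\bar{\boldsymbol w}\ge\boldsymbol w$. We claim that $\bar w_i\bar t_i^{\,q-1}\ge w_it_i^{q-1}$ for all $i$.

Suppose $\bar\alpha\le\alpha$. If $\bar t_i>t_i$, then concavity and monotonicity of $f_i$ give

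$$
\bar w_i\bar t_i^{\,q-1}\le\bar\alpha f_i'(\bar t_i-)\le\alpha f_i'(t_i+)\le w_it_i^{q-1},
$$

which is impossible. Hence $\bar{\boldsymbol t}\le\boldsymbol t$. Since $\bar{\boldsymbol t}$ is feasible and $\boldsymbol t$ is optimal for $\boldsymbol w$, the two vectors are equal, and the claim holds.

Suppose $\bar\alpha>\alpha$. The claim is immediate when $\bar t_i\ge t_i$. When $\bar t_i<t_i$,

$$
\bar w_i\bar t_i^{\,q-1}\ge\bar\alpha f_i'(\bar t_i+)\ge\alpha f_i'(t_i-)\ge w_it_i^{q-1}.
$$

Restoring the action index, we have $g_i(\boldsymbol w)=\|(w_it_{ia}^{q-1})_{a\in[A]}\|_{q'}$. The claim therefore proves the proposition. □

**Proof of Theorem 4.3.** Write $R=R(\gamma)$, and let $\boldsymbol d^\circ$ be the distance vector of a minimizer of (2).

*Case $k\ge q$.* Here $0<\eta\le1$. The exact iteration is

$$
\Gamma_i(\boldsymbol u)=\max\{g_i(\boldsymbol u^{k-q})^{1/(k-1)},\ \mu\},
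$$

and it maps $[\mu,D]^N$ into itself. If $\boldsymbol u\le c\bar{\boldsymbol u}$ with $c\ge1$, Proposition 4.2 gives $\boldsymbol\Gamma(\boldsymbol u)\le c^{1-\eta}\boldsymbol\Gamma(\bar{\boldsymbol u})$. Thus $\boldsymbol\Gamma$ contracts the metric $\|\log\boldsymbol u-\log\bar{\boldsymbol u}\|_\infty$ by the factor $1-\eta$.

Let $\boldsymbol u^\star$ be its fixed point and $\boldsymbol w=(\boldsymbol u^\star)^{k-q}$. The fixed point equation gives $u_i^\star=\max\{d_i^{\boldsymbol w},\mu\}$, so $M_k(\boldsymbol u^\star)\ge R$. Optimality in (4) and Hölder's inequality give

$$
M_k(\boldsymbol u^\star)^k=\frac1N\sum_iw_i(u_i^\star)^q\le\frac1N\sum_iw_i\big((d_i^\circ)^q+\mu^q\big)\le M_k(\boldsymbol u^\star)^{k-q}(R^q+\mu^q).
$$

Hence $R\le M_k(\boldsymbol u^\star)\le R+\mu$.

Using $\tilde{\boldsymbol d}$ instead of $\boldsymbol d^{\boldsymbol w}$ keeps the iterate in $[\mu,D]^N$ and changes each logarithm by at most $D\delta^\eta/\mu$. After $T$ rounds,

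$$
\|\log\boldsymbol u-\log\boldsymbol u^\star\|_\infty\le(1-\eta)^T\log(D/\mu)+\frac{D\delta^\eta}{\eta\mu}.
$$

For suitable $T$ and $\delta$ of the stated size, this is at most $\mu/D$. Then $\|\boldsymbol u-\boldsymbol u^\star\|_\infty\le\mu$, and the result follows.

*Case $k<q$.* For $d\ge0$ and $u>0$, define

$$
\varphi(d,u)=\frac{u^{k-q}d^q}{q}+\Big(\frac1k-\frac1q\Big)u^k,
\qquad
\partial_u\varphi(d,u)=\frac{q-k}{q}\,u^{k-1}\big(1-(d/u)^q\big).\tag{8}
$$

As a function of $u$, it decreases strictly up to $u=d$ and increases strictly afterwards. Hence $\varphi(d,u)\ge d^k/k$. Put

$$
\Phi(\boldsymbol u)=\min_{\boldsymbol P\in\mathcal F_\gamma}\frac1N\sum_i\varphi(d_i(\boldsymbol P),u_i),\qquad\mathcal E(\boldsymbol u)=\Phi(\boldsymbol u)-R^k/k\ge0.
$$

The minimum is attained at the solution of (4) with $\boldsymbol w=\boldsymbol u^{k-q}$. In a given round, write $d_i=d_i^{\boldsymbol w}$ and $x_i=d_i/u_i$, so that $g_i=u_i^{k-1}x_i^{q-1}$. A superscript $+$ denotes the next round.

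*Step 1: the ratios stay bounded.* Let $\bar x=2^{(q-k)/(k-1)}$. Initially $x_i\le1\le\bar x$. Suppose $x_i\le\bar x$ for all $i$. Since $\boldsymbol u^+\ge\boldsymbol u/2$, we have $\boldsymbol w^+\le2^{q-k}\boldsymbol w$, and Proposition 4.2 gives $\boldsymbol g^+\le2^{q-k}\boldsymbol g$. If $d_i=0$, then $x_i^+=0$. Otherwise $u_i^+\ge d_i$ gives

$$
(x_i^+)^{q-1}=\frac{g_i^+}{(u_i^+)^{k-1}}\le\frac{2^{q-k}u_i^{k-1}x_i^{q-1}}{d_i^{k-1}}=(2x_i)^{q-k}\le\bar x^{\,q-1}.
$$

Thus $x_i\le\bar x$ in every round.

*Step 2: an upper bound on the error.* The set $\mathcal F_\gamma$ and the functions $d_i(\cdot)$ are convex. Optimality in (4) therefore implies

$$
\sum_iw_i\big((1-\sigma)d_i+\sigma d_i^\circ\big)^q\ge\sum_iw_id_i^q\qquad\forall\sigma\in[0,1].
$$

Differentiating at $\sigma=0$ gives $\sum_ig_id_i^\circ\ge\sum_ig_id_i$. By Young's inequality,

$$
\frac{NR^k}{k}\ge\sum_i\Big(g_id_i^\circ-\frac{g_i^{k'}}{k'}\Big)\ge\sum_iu_i^k\Big(x_i^q-\frac{x_i^{(q-1)k'}}{k'}\Big).
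$$

Consequently,

$$
\mathcal E(\boldsymbol u)\le\frac1N\sum_iu_i^k\,h(x_i),\qquad h(x)=\varphi(x,1)-x^q+\frac{x^{(q-1)k'}}{k'}.\tag{9}
$$

The function $h$ is continuous on $[0,\infty)$ and smooth near $1$, with $h(1)=h'(1)=0$.

*Step 3: a lower bound on the progress.* The new $u_i^+$ is at most $D$ and exceeds $\max\{d_i,u_i/2\}$ by an amount in $[0,\delta]$. By (8), $\partial_u\varphi\le D^{k-1}$ for $u\le D$. Using the current minimizer as a feasible point for $\Phi(\boldsymbol u^+)$, we obtain

$$
\Phi(\boldsymbol u)-\Phi(\boldsymbol u^+)\ge\frac1N\sum_iu_i^k\,\chi(x_i)-D^{k-1}\delta,\qquad\chi(x)=\varphi(x,1)-\varphi\big(x,\max\{x,\tfrac12\}\big).\tag{10}
$$

By (8), $\chi$ is continuous and is positive for $x\ne1$. Near $1$ it equals $(x^q-1)/q-(x^k-1)/k$, so $\chi(1)=\chi'(1)=0$ and $\chi''(1)=q-k>0$. Hence $h\le C\chi$ on $[0,\bar x]$ for a constant $C=C(k,q)\ge2$.

Combining Step 1 with (9) and (10) gives

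$$
\mathcal E(\boldsymbol u^+)\le(1-1/C)\,\mathcal E(\boldsymbol u)+D^{k-1}\delta.
$$

Initially $\mathcal E\le D^k$. At the start of the last round, $\mathcal E\le(1-1/C)^{T-1}D^k+CD^{k-1}\delta$, which is at most $\mu^k/k$ for suitable $T$ and $\delta$ of the stated size. In that round,

$$
R^k\le M_k(\boldsymbol d)^k\le k\Phi(\boldsymbol u)\le R^k+\mu^k.
$$

Therefore $R\le M_k(\tilde{\boldsymbol d})\le R+2\mu$. □

**Proof of Corollary 4.3.1.** Apply Theorem 4.3 with $\mu=\epsilon/(2S)$, so that $T=\mathcal O(L)$. Every $u_i$ lies between $\min\{\mu,2^{-T}D\}$ and $D$, so the weight ratios are polynomially bounded. By Proposition 4.1, each round costs $\mathcal O(NASL^2)$: estimate $\boldsymbol d^{\boldsymbol w}$ within $\delta/2$, add $\delta/2$, and truncate at $D$. Proposition 3.1 requires $\mathcal O(L)$ runs. Finally, replace $\epsilon$ by $\epsilon/2$. □

### A.2 Proofs of results in Section 5

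We use two published results.

**Fact 1** (Jiang et al., 2025, Theorem 1.2). Consider a feasible program $\min\{\boldsymbol c^\top\boldsymbol x:\boldsymbol C\boldsymbol x=\boldsymbol h,\ \boldsymbol l\le\boldsymbol x\le\boldsymbol u\}$ with $m$ variables and $n$ equations, where each variable occurs in at most two equations. Let $K$ bound the magnitudes of the data, of the reciprocals of the nonzero entries of $\boldsymbol C$, and of the ratios of the widths $u_j-l_j$. In time $(m+n^{1.5})\operatorname{polylog}(mK/\zeta)$, one can find with high probability a point in the box whose cost is at most the optimum plus $\zeta$ and for which $\|\boldsymbol C\boldsymbol x-\boldsymbol h\|_\infty\le\zeta$.

**Fact 2** (Cohen et al., 2021, Theorem 2.1). Consider a feasible program $\min\{\boldsymbol c^\top\boldsymbol x:\boldsymbol C\boldsymbol x=\boldsymbol h,\ \boldsymbol x\ge\boldsymbol 0\}$ with $n$ variables, no redundant equations, and $\|\boldsymbol x\|_1\le K$ on its feasible set. In expected time $\mathcal O(n^{2.38}\log(n/\zeta))$, one can find $\boldsymbol x\ge\boldsymbol 0$ whose cost is at most the optimum plus $\zeta K\|\boldsymbol c\|_\infty$ and for which $\|\boldsymbol C\boldsymbol x-\boldsymbol h\|_1\le\zeta(K\sum_{i,j}|C_{ij}|+\|\boldsymbol h\|_1)$.

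We also need to evaluate $f_{ia}(t)$ to high accuracy in time $\tilde{\mathcal O}(S)$. For $1<q<\infty$, this is Corollary 4.3.1 with $N=A=1$ and order $q$. For $q=1$, move up to $t/2$ mass from the states with the largest $b_{aj}$ to a state with the smallest. For $q=\infty$, start from the lower bounds $[\hat p^i_{aj}-t]_+$ and assign the remaining mass in increasing order of $b_{aj}$, subject to the upper bounds $\hat p^i_{aj}+t$.

**Proof of Proposition 5.1.** If $z=z^0$, take $Y=z^0$. Otherwise, observe that for every positive integer $m$, the interval $[2m/3,m]$ contains one of $1,2,3,4,6,8,12,\dots$. The grid therefore contains a point $y=z^0+\sigma(z-z^0)$ with $\sigma\in[2/3,1]$. Let $Y=y$ with probability $2/(3\sigma)$, and $Y=z^0$ otherwise. The inequality follows from $f(y)\ge(1-\sigma)f(z^0)+\sigma f(z)$. Applying it to $f(z)=\pm z$ gives the mean. □

**Proof of Theorem 5.2.** We may assume $\theta\le D$. Fix a level $\gamma\in[0,1]$.

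*Step 1: the network.* Create a node for each sample and each action. Action $a$ has supply $N(\gamma-\beta_a(\hat{\boldsymbol P}))$, which may be negative. The arc $(i,a)$ has capacity $2$ and gain function $F_{ia}(z)=f_{ia}(z^{1/q})$.

If $k=\infty$, each sample has supply $\theta^q$. If $k<\infty$, the samples have supply zero, and we add a root $o$ with supply $N\theta^k$. The arc $(o,i)$ has capacity $\lceil D^k\rceil$ and gain function $F_{oi}(z)=z^{q/k}$.

All gain functions are concave, nondecreasing and zero at zero. Let $\sigma_\nu$ denote the supply of node $\nu$. For a nonnegative flow $\boldsymbol z$ within the capacities, define its deficit by

$$
\operatorname{def}(\boldsymbol z)=\sum_\nu\Big[\sum_{e\text{ out of }\nu}z_e-\sum_{e\text{ into }\nu}F_e(z_e)-\sigma_\nu\Big]_+,
$$

and let $\operatorname{def}^\star$ be the minimum deficit.

If $\gamma^\star(\theta)\le\gamma$, a minimizer on the right of (1) gives a flow of deficit zero, namely $z_{ia}=\|\boldsymbol p^i_a-\hat{\boldsymbol p}^i_a\|_q^q$ and, for finite $k$, $z_{oi}=d_i^k$.

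Conversely, suppose $\operatorname{def}(\boldsymbol z)\le\xi\le1$. Put $\kappa=1/k$ for finite $k$, and $\kappa=1/q$ otherwise. Choose rows $\boldsymbol p^i_a$ that attain $F_{ia}(z_{ia})$. The action nodes give $\beta_a(\boldsymbol P)\le\gamma+\xi$. For finite $k$, the other nodes give

$$
d_i\le z_{oi}^{1/k}+\xi^{1/q},\qquad\frac1N\sum_iz_{oi}\le\theta^k+\xi.
$$

For $k=\infty$, they give $d_i\le\theta+\xi^{1/q}$. In both cases $M_k(\boldsymbol d)\le\theta+2\xi^\kappa$. Proposition 3.1 then yields $\gamma^\star(\theta)\le\gamma+3S\xi^\kappa$.

Take $\xi=(\epsilon/(3S))^{1/\kappa}$. An estimate of $\operatorname{def}^\star$ within $\xi/2$ certifies either $\gamma^\star(\theta)>\gamma$ or $\gamma^\star(\theta)\le\gamma+\epsilon$. By bisection on $\gamma$, it remains to compute $\operatorname{def}^\star$ to high accuracy.

*Step 2: a piecewise-linear model.* Let $m=\mathcal O(NA)$ be the number of arcs, let $\zeta=\exp(-\mathcal O(L))$ be a sufficiently small power of $1/2$, and put $\rho=mS\zeta^\kappa$. By concavity, $F_e$ increases by at most $F_e(\zeta)\le S\zeta^\kappa$ over any interval of length $\zeta$. Rounding a flow down to $\zeta\mathbb Z$ thus increases its deficit by at most $\rho$. Fix a lattice flow $\boldsymbol z^\star$ with deficit at most $\operatorname{def}^\star+\rho$.

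Let $\boldsymbol z^0$ be the current lattice flow. At each point $y\in\mathcal G(z_e^0)\cup\{0\}$, compute a nonnegative multiple of $\zeta$ in $[F_e(y)-2\zeta,F_e(y)]$. Let $\tilde F_e$ be the least nondecreasing concave function lying above these values. Then $\tilde F_e\le F_e$, and $\tilde F_e$ has $\mathcal O(L)$ linear pieces. The lengths of the pieces, the positive slopes and their reciprocals are polynomially bounded.

By Jensen's inequality and Proposition 5.1,

$$
\tilde F_e\big(\tfrac13z_e^0+\tfrac23z_e^\star\big)\ge\mathbb E\tilde F_e(Y)\ge\tfrac13F_e(z^0_e)+\tfrac23F_e(z^\star_e)-2\zeta.
$$

Let $\widetilde{\operatorname{def}}\ge\operatorname{def}$ be the deficit for the gains $\tilde F_e$. Convexity of $[\cdot]_+$ gives

$$
\min\widetilde{\operatorname{def}}\le\tfrac13\operatorname{def}(\boldsymbol z^0)+\tfrac23\operatorname{def}^\star+\mathcal O(\rho).\tag{11}
$$

*Step 3: solving the model.* Introduce one variable for each piece of positive slope, bounded by the length of that piece. Give each node one balance equation, with polynomially bounded nonnegative deficit and surplus variables. Minimize the sum of the deficit variables.

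Filling the pieces in order shows that the optimum is at most $\min\widetilde{\operatorname{def}}$. Conversely, if the piece variables of an arc sum to $z_e$, concavity shows that their total gain is at most $\tilde F_e(z_e)$. Each variable occurs in at most two equations, so Fact 1 applies.

Solve this program to accuracy $\zeta$ and round the resulting flow down to the lattice. By (11), the new flow $\boldsymbol z^1$ satisfies

$$
\operatorname{def}(\boldsymbol z^1)-\operatorname{def}^\star\le\tfrac13\big(\operatorname{def}(\boldsymbol z^0)-\operatorname{def}^\star\big)+\mathcal O(\rho).
$$

Starting from the zero flow, $\mathcal O(L)$ rounds reach an error of $\mathcal O(\rho)$. Evaluating the deficit of the last flow then gives $\operatorname{def}^\star$ to high accuracy.

Each round uses $\tilde{\mathcal O}(NAS)$ time for gain evaluations and $\tilde{\mathcal O}(NA+(N+A)^{1.5})$ time for Fact 1. Repeating each call $\mathcal O(L)$ times and keeping the flow with the smallest $\widetilde{\operatorname{def}}$ makes the total failure probability at most $\exp(-L)$. □

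**Proof of Theorem 5.3.** By Proposition 3.1, it suffices to compute $R(\gamma)$ to high accuracy for $\gamma\ge\underline\gamma+\epsilon$.

*Step 1: a saddle point formulation.* If $q=\infty$, define on $[0,1]^N\times[0,\lceil1/\epsilon\rceil]^A$

$$
\mathcal L(\boldsymbol u,\boldsymbol\alpha)=\frac1N\sum_iu_i^k+\sum_a\alpha_a\Big(\beta_a(\hat{\boldsymbol P})-\gamma-\frac1N\sum_if_{ia}(u_i)\Big).
$$

This is the Lagrangian for $R(\gamma)^k$, with $u_i$ bounding the distance of sample $i$. The point $\boldsymbol u=\boldsymbol e$ has objective $1$ and slack at least $\epsilon$ in every constraint. The optimal multipliers therefore sum to at most $1/\epsilon$, and the saddle value is $R(\gamma)^k$.

If $k=1<q<\infty$, let $\mu=\exp(-\mathcal O(L))$ be a small power of $1/2$. With $\varphi$ from (8), define on $[\mu,D]^N\times[0,\lceil2D\mu^{1-q}/\epsilon\rceil]^A$

$$
\mathcal L(\boldsymbol u,\boldsymbol\alpha)=\min_{\boldsymbol P}\Big\{\frac1N\sum_i\varphi(d_i(\boldsymbol P),u_i)+\sum_a\alpha_a(\beta_a(\boldsymbol P)-\gamma)\Big\},
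$$

where $\boldsymbol P$ ranges over all tuples of kernels. Since $d_i^q\le D$, we have $0\le\varphi\le2D\mu^{1-q}$. Moving every row to a vertex that minimizes $\boldsymbol b_a$ gives slack at least $\epsilon$. The same multiplier bound then shows that $\max_{\boldsymbol\alpha}\mathcal L(\boldsymbol u,\boldsymbol\alpha)=\Phi(\boldsymbol u)$. Taking $u_i=\max\{d_i^\circ,\mu\}$ shows that the saddle value lies in $[R(\gamma),R(\gamma)+\mu]$.

In both cases, $\mathcal L(\boldsymbol u,\boldsymbol\alpha)=\sum_{i,a}\mathcal L_{ia}(u_i,\alpha_a)$ with convex–concave terms. In the second case, convexity follows from the joint convexity of $\|\boldsymbol z\|_q^q/u^{q-1}$. The values and Lipschitz constants of the terms are polynomially bounded. Each term can be evaluated to high accuracy in time $\tilde{\mathcal O}(S)$, through (3) or (7).

*Step 2: halving the gap.* Define

$$
\operatorname{gap}(\boldsymbol u,\boldsymbol\alpha)=\max_{\tilde{\boldsymbol\alpha}}\mathcal L(\boldsymbol u,\tilde{\boldsymbol\alpha})-\min_{\tilde{\boldsymbol u}}\mathcal L(\tilde{\boldsymbol u},\boldsymbol\alpha).
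$$

Let $\zeta=\exp(-\mathcal O(L))$ be a sufficiently small power of $1/2$, and let $(\boldsymbol u^0,\boldsymbol\alpha^0)$ be a lattice point. Consider the game in which one player chooses a distribution on each $\mathcal G(u_i^0)$ and the other chooses a distribution on each $\mathcal G(\alpha_a^0)$. The payoff is the expectation of $\mathcal L$ under independent draws. It is bilinear in the two players' distributions.

Let the random vectors $(\boldsymbol Y,\boldsymbol Z)$ have duality gap at most $\xi$ in this game, and denote their means by $(\bar{\boldsymbol u},\bar{\boldsymbol\alpha})$. For any lattice point $(\boldsymbol u,\boldsymbol\alpha)$, apply Proposition 5.1 in each coordinate to obtain deviations $\boldsymbol Y'$ and $\boldsymbol Z'$. Together with Jensen's inequality, it gives

$$
\begin{aligned}
\mathbb E\mathcal L(\boldsymbol Y,\boldsymbol Z')&\ge\tfrac13\mathcal L(\bar{\boldsymbol u},\boldsymbol\alpha^0)+\tfrac23\mathcal L(\bar{\boldsymbol u},\boldsymbol\alpha),\\
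\mathbb E\mathcal L(\boldsymbol Y',\boldsymbol Z)&\le\tfrac13\mathcal L(\boldsymbol u^0,\bar{\boldsymbol\alpha})+\tfrac23\mathcal L(\boldsymbol u,\bar{\boldsymbol\alpha}).
\end{aligned}
$$

The first left-hand side exceeds the second by at most $\xi$. Therefore

$$
\mathcal L(\bar{\boldsymbol u},\boldsymbol\alpha)-\mathcal L(\boldsymbol u,\bar{\boldsymbol\alpha})\le\tfrac12\operatorname{gap}(\boldsymbol u^0,\boldsymbol\alpha^0)+\tfrac32\xi.
$$

Extend this bound to non-lattice $(\boldsymbol u,\boldsymbol\alpha)$, and round $(\bar{\boldsymbol u},\bar{\boldsymbol\alpha})$ to obtain the next iterate. Both operations add at most $\zeta$ times a polynomially bounded factor that does not depend on $\zeta$. For sufficiently small $\xi,\zeta=\exp(-\mathcal O(L))$, the value of $\mathcal L$ after $\mathcal O(L)$ rounds is the saddle value to high accuracy.

*Step 3: solving the grid game.* Tabulate the terms in time $\tilde{\mathcal O}(NAS)$ and shift them to be nonnegative. The minimizing player solves

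$$
\min_{\boldsymbol x,\boldsymbol t\ge\boldsymbol 0}\ \sum_at_a\quad\text{s.t.}\quad\sum_yx_{iy}=1\ \ \forall i,\qquad\sum_{i,y}x_{iy}\mathcal L_{ia}(y,z)\le t_a\ \ \forall a,\ z\in\mathcal G(\alpha^0_a),
$$

where $y$ ranges over $\mathcal G(u_i^0)$. The other player's program is symmetric.

Add polynomially bounded upper bounds on the $t_a$, and a slack variable for every inequality. The resulting program has $\mathcal O((N+A)L)$ variables and satisfies the hypotheses of Fact 2. Normalizing the blocks of a high-accuracy solution gives a strategy that is optimal to high accuracy. There are $\mathcal O(L)$ rounds for each of $\mathcal O(L)$ levels $\gamma$, which proves the theorem. □

### A.3 Proofs of results in Section 6

**Proof of Proposition 6.1.** We assign each state $j$ an amount $z_j$ and a reward $b_j$. There are three kinds of states.

- There are $2B$ *receivers*, with $z_j=b_j=-1$.
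- For each $l\in[B]$ there is a *plain pair*, with $z_j=b_j=1$.
- For each $l\in[B]$ there is a *tilted pair*. If $q<\infty$, its amounts are $1\pm\eta_l$ and its rewards are $z_j^{q-1}$, where $\eta_l\in(0,1)$ solves $(1+\eta_l)^q+(1-\eta_l)^q=2+c2^{-l}$. If $q=\infty$, both amounts are $1$ and both rewards are $1+2^{-l-1}$.

For each $(i,a)$ and each $l$, select the tilted pair if the $l$-th binary digit of $X_{ia}$ is one, and the plain pair otherwise. Let $\hat{\boldsymbol p}^i_a$ be uniform on the $2B$ selected states. Let $J$ consist of those states and the receivers. Then

$$
\sum_{j\in J}z_j=0,\qquad\|\boldsymbol b_J\|_{q'}^{q'}=4B+cX_{ia}=:W_{ia},\qquad\boldsymbol b_J^\top\boldsymbol z_J=\|\boldsymbol b_J\|_{q'}\|\boldsymbol z_J\|_q.
$$

Outside $J$, the sample has no mass and the rewards are positive, so those coordinates contribute nonpositively to $\boldsymbol b^\top(\hat{\boldsymbol p}^i_a-\boldsymbol p)$. Hölder's inequality on $J$ gives $f_{ia}(t)\le W_{ia}^{1/q'}t$. For $t\le1/(2B)$, subtracting $t\boldsymbol z_J/\|\boldsymbol z_J\|_q$ from $\hat{\boldsymbol p}^i_a$ stays in the simplex and attains this bound. Thus

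$$
f_{ia}(t)=W_{ia}^{1/q'}\,t\qquad\text{for }0\le t\le1/(2B).\tag{12}
$$

Obtain $\boldsymbol b_a$ from $\boldsymbol b$ by subtracting the constant that makes $\beta_a(\hat{\boldsymbol P})=0$. This does not change $f_{ia}$. Take $\boldsymbol r_{sa}=\boldsymbol b_a$ and $\boldsymbol v=\boldsymbol 0$.

Every feasible tuple in (1) has $d_i\le N\theta=1/(2B)$, so (12) always applies. Hence

$$
-\gamma^\star(\theta)=\min_{\boldsymbol\pi\in\Delta_A}\max\Big\{\frac1N\sum_{i,a}\pi_aW_{ia}^{1/q'}t_{ia}:\ t_{ia}\ge0,\ M_k\big((\|\boldsymbol t_i\|_q)_i\big)\le\theta\Big\}.
$$

Applying norm duality first over the actions and then over the samples gives $\theta V(\boldsymbol W)$.

The samples do not depend on the numbers $\eta_l$, which can be found to high accuracy by bisection. The update is $1$-Lipschitz in the rewards in the maximum norm, so approximate rewards preserve it to high accuracy. □

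**Proof of Theorem 6.2.** Write $\operatorname{val}(\boldsymbol G)=\min_{\boldsymbol x\in\Delta_n}\max_j(\boldsymbol G\boldsymbol x)_j$. Rounding $\boldsymbol G$ to $\mathcal O(\log\delta^{-1})$ binary digits changes this value by at most $\delta$.

*Step 1: a convex hull test.* For a threshold $\tau\in[-1,1]$, put

$$
\boldsymbol H=\big[\tfrac12(\boldsymbol G-\tau\boldsymbol e\boldsymbol e^\top)\ \ \ \boldsymbol I\big]\in[-1,1]^{n\times2n},\qquad\Lambda=\min_{\boldsymbol y\in\Delta_{2n}}\|\boldsymbol H\boldsymbol y\|_\infty.
$$

If $\operatorname{val}(\boldsymbol G)\le\tau$, take an optimal $\boldsymbol x$, append the nonnegative vector $\frac12(\tau\boldsymbol e-\boldsymbol G\boldsymbol x)$, and normalize. This shows $\Lambda=0$.

Suppose instead that $\operatorname{val}(\boldsymbol G)\ge\tau+\delta$, and let $m$ be the mass of $\boldsymbol y$ on its first $n$ coordinates. Some coordinate of $\boldsymbol H\boldsymbol y$ is at least $m\delta/2$. Considering the largest of the last $n$ entries of $\boldsymbol y$, some coordinate is also at least $(1-m)/n-m$. Using the first bound when $m\ge1/(4n)$ and the second otherwise gives $\Lambda\ge\delta/(8n)$.

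It therefore suffices to distinguish $\Lambda=0$ from $\Lambda\ge\delta/(8n)$. Bisection on $\tau$ then determines the value within $\mathcal O(\delta)$ in $\mathcal O(\log\delta^{-1})$ tests, and all thresholds have $\mathcal O(\log\delta^{-1})$ binary digits.

*Step 2: encoding.* Let $\boldsymbol E$ be a $2n\times2n$ matrix whose entries are taken from $\pm\boldsymbol H$. Apply Proposition 6.1 to $\boldsymbol X=(2\boldsymbol e\boldsymbol e^\top+\boldsymbol E)/4$, which has $B=\mathcal O(\log\delta^{-1})$ digits. With $K=4B+c/2$ and $\sigma=c/(4K)<1$, homogeneity of (6) shows that the update equals

$$
-\theta K^{1/q'}V_{\boldsymbol E},\qquad V_{\boldsymbol E}=V(\boldsymbol e\boldsymbol e^\top+\sigma\boldsymbol E).
$$

We will use the inequality

$$
(1+x)^r+(1-x)^r\ge2+r(r-1)x^2\qquad\text{for }|x|<1,\ r\in(-\infty,0)\cup(1,2].\tag{13}
$$

It holds because all even binomial coefficients of such an $r$ are nonnegative.

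*Step 3: the case $k<q=\infty$.* Let $\boldsymbol E$ consist of $\boldsymbol H$ stacked above $-\boldsymbol H$. Since $q'=1$, the number $V_{\boldsymbol E}$ is the minimum over $\boldsymbol\pi$ of the power mean $M_{k'}$ of the $2n$ numbers $1\pm\sigma(\boldsymbol H\boldsymbol\pi)_j$. These numbers have average one, so $V_{\boldsymbol E}=1$ if $\Lambda=0$.

Since $k<\infty$, we have $r=\min\{k',2\}>1$. By $M_{k'}\ge M_r$ and (13),

$$
V_{\boldsymbol E}^{\,r}\ge1+\frac{r(r-1)\sigma^2\Lambda^2}{2n}.
$$

*Step 4: the case $k=1<q<\infty$.* Let $\boldsymbol E=[\boldsymbol H^\top\ \ -\boldsymbol H^\top]$ and $\boldsymbol W=\boldsymbol e\boldsymbol e^\top+\sigma\boldsymbol E$. Since $k'=\infty$, the minimax theorem gives

$$
V_{\boldsymbol E}^{\,q'}=\max_{\boldsymbol y\in\Delta_{2n}}\ \min_{\boldsymbol\pi\in\Delta_{2n}}\ \sum_a(\boldsymbol W^\top\boldsymbol y)_a\,\pi_a^{q'}.
$$

For $\boldsymbol w>\boldsymbol 0$, Hölder's inequality and its equality case give $\min_{\boldsymbol\pi}\sum_aw_a\pi_a^{q'}=(\sum_aw_a^{1-q})^{-1/(q-1)}$. Therefore

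$$
V_{\boldsymbol E}^{-q}=\min_{\boldsymbol y\in\Delta_{2n}}\sum_{j=1}^n\Big[\big(1+\sigma(\boldsymbol H\boldsymbol y)_j\big)^{1-q}+\big(1-\sigma(\boldsymbol H\boldsymbol y)_j\big)^{1-q}\Big].
$$

By (13) with $r=1-q$, this is at least $2n+q(q-1)\sigma^2\Lambda^2$. It equals $2n$ if $\Lambda=0$.

In Steps 3 and 4, the update takes a known value when $\Lambda=0$. When $\Lambda\ge\delta/(8n)$, it differs from that value by at least $(\delta/n)^{\mathcal O(1)}$. Rescaling the rewards into $[0,1]$ changes this separation by a constant factor. One update of the stated accuracy therefore performs each test. Replacing $\delta$ by a constant fraction of itself completes the proof. □

**Proof of Corollary 6.2.1.** Corollary 4.3.1 covers $1<k<q<\infty$. For $N=A$, Theorem 5.2 is quasi-linear and covers $k\ge q$ with $q<\infty$. For $k=q=\infty$, the decomposition of Yu et al. (2023) gives

$$
\gamma^\star(\theta)=\max_a\Big\{\beta_a(\hat{\boldsymbol P})-\frac1N\sum_if_{ia}(\theta)\Big\},
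$$

which takes time $\tilde{\mathcal O}(NAS)$. Every other pair satisfies the hypothesis of Theorem 6.2. A quasi-linear update for such a pair, repeated to reduce its failure probability, would compute game values in time $n^2\operatorname{polylog}(n/\delta)$. □
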